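# Correction bounds for finding common Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that seek a quadratic common Lyapunov function by testing one matrix at a time, and we count the failed tests, or corrections. The $n\times n$ matrices are assumed to share a quadratic Lyapunov function with condition number at most $\kappa$, in whose norm they have gain at most 1 and decay rate at least $\gamma$. For small $\gamma$, $\kappa\ge2$, and $n$ sufficiently large in terms of both, the optimal worst-case number of corrections is shown to be of order $n\gamma^{-2}\ln\kappa$. For fixed $n\ge2$ and $\gamma\le1/4$, it is of order $\ln\ln\kappa$ as $\kappa\to\infty$. The lower bounds cover randomized algorithms that see and remember each matrix in full.

## 1 Introduction

A switched linear system is stable under arbitrary switching if a single quadratic form decreases along all of its modes. When there are many modes, it is natural to keep a candidate form, test it on one mode at a time, and correct it whenever a test fails. Liberzon and Tempo [12] proved that a gradient method of this kind makes only finitely many corrections. The aim of this paper is to determine how far their bound can be improved by any sequential method.

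Three quantities enter the answer: the dimension $n$, the condition number $\kappa$ of a common Lyapunov matrix, and the normalized decay rate $\gamma$ that this matrix certifies. In these terms, [12] gives $O(n\kappa^2/\gamma^2)$ corrections. Later work replaced the gradient step by ellipsoid or cutting-plane steps [3, 10, 14]. The best bound of that type, obtained from the center of gravity method, is $O(n^2\ln(n\kappa/\gamma))$.

For general linear inequalities, the inverse-square dependence on the margin is known to be unavoidable; see, e.g., [11, Section 4]. That argument does not settle the present problem. Here every constraint must be the Lyapunov inequality of a matrix of bounded gain. Moreover, a failed test reveals the entire matrix, which can say much more than one separating hyperplane.

The answer turns out to depend on the dimension.

- **High dimension.** For small $\gamma$, $\kappa\ge2$, and $n\ge n_0(\gamma,\kappa)$, the optimal number of corrections is of order $n\gamma^{-2}\ln\kappa$. Thus the algorithm of [12] is optimal up to a constant when $\kappa$ is bounded. For this last conclusion, $n\ge\gamma^{-4\log_2(1/\gamma)}$ suffices.
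- **Fixed dimension.** For all $n\ge2$, there is an algorithm that makes $O(n^7\ln(n/\gamma)\ln\ln(3n\kappa))$ corrections. Its dependence on $\kappa$ is exponentially better than that of the cutting-plane bound, and is optimal for fixed $n$ and $\gamma\le1/4$.

To our knowledge, the high-dimensional lower bounds and the doubly logarithmic upper bound are new. The former use networks of oscillators on graphs without short cycles. The latter uses the fact that matrices of gain at most 1 can be multiplied to produce further such matrices.

Several ideas come from elsewhere. Counting failed tests against an adversary is Littlestone's mistake-bound model [13]. Section 3 uses a trace–determinant argument of the kind familiar from rescaling methods such as [5]. Bounding the joint growth of matrices through their short products goes back to Bochi [2], and our use of the trace form is suggested by algorithms for maximal orders [9]. In hyperbolic space, localization with logarithmic dependence on the initial distance is known for horospherically convex functions [4]; this is analogous to our doubly logarithmic bound for $n=2$.

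## 2 Problem formulation and notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|A\|_F$ for the Frobenius norm. For $P>0$, let $|x|_P:=(x^TPx)^{1/2}$, and let $\|A\|_P$ be the induced norm. Coordinate vectors are denoted by $\mathbf e_j$.

We seek a symmetric $P$ such that

$$PA+A^TP<0 \tag{1}$$

for every $A$ in a family of real $n\times n$ matrices. Let $0<\gamma\le1$ and $\kappa\ge2$. We call a family, or a sequence, *$(\gamma,\kappa)$-stable* if there is one matrix $P^*$ such that all its members satisfy

$$I\le P^*\le\kappa I,\qquad \|A\|_{P^*}\le1,\qquad P^*A+A^TP^*\le-2\gamma P^*. \tag{2}$$

The middle condition fixes the time scale. After time is rescaled, every compact family with a quadratic common Lyapunov function satisfies (2) for some $\gamma$ and $\kappa$.

A *sequential algorithm* knows $n,\gamma,\kappa$. At step $k$ it proposes a symmetric matrix $P_k$ and then receives a member $A$ of the family. The step counts as a *correction* if (1) fails for $P=P_k$. The next proposal may depend on all matrices received so far and on random choices. We place no limit on memory or computation.

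Let $M(n,\gamma,\kappa)$ be the infimum, over algorithms, of the worst-case expected number of corrections on $(\gamma,\kappa)$-stable sequences.

Our upper bounds come from deterministic algorithms that change $P_k$ only at corrections. If every member of a finite family is visited infinitely often, they therefore reach a common Lyapunov matrix in finitely many steps.

For comparison, the algorithm of [12] works with the inequalities $PA+A^TP+Q\le0$. If their solution set contains a Frobenius ball with center $P^\circ$ and radius $r$, it makes at most $\|P_0-P^\circ\|_F^2/r^2$ corrections [12, proof of Theorem 1]. Under (2) we have $|x|\le|x|_{P^*}$ and $|Ax|\le|x|_{P^*}$. Hence we may take $Q=I$, $r=1$, $P_0=0$, and $P^\circ=3P^*/(2\gamma)$. This gives the bound $9n\kappa^2/(4\gamma^2)$.

## 3 A multiplicative algorithm

Start from $P_0=I$. At a correction, choose $x\ne0$ with $x^TP_kAx\ge0$, and put $u:=x+Ax$ and $v:=x-Ax$. Then $|u|_{P_k}\ge|v|_{P_k}$ and $u\neq0$. Set

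$$P_{k+1}^{-1}:=P_k^{-1}+\frac{\gamma}{2|u|_{P_k}^2}\left(uu^T-(1-\gamma)vv^T\right). \tag{3}$$

As in [12], only the current candidate is stored.

**Theorem 1** *On every $(\gamma,\kappa)$-stable sequence, the algorithm (3) makes at most $5n\gamma^{-2}\ln\kappa$ corrections.*

PROOF. At a correction,

$$P_k^{1/2}P_{k+1}^{-1}P_k^{1/2}=I+\tfrac\gamma2\bar u\bar u^T-\tfrac\gamma2(1-\gamma)\bar v\bar v^T,\qquad |\bar v|\le|\bar u|=1.$$

This matrix is positive definite, and its determinant is at least

$$\left(1+\tfrac\gamma2\right)\left(1-\tfrac\gamma2(1-\gamma)\right)\ge1+\gamma^2/4\ge e^{\gamma^2/5}.$$

By (2), $|v|_{P^*}\le2|x|_{P^*}$ and

$$|u|_{P^*}^2\le|v|_{P^*}^2-4\gamma|x|_{P^*}^2\le(1-\gamma)|v|_{P^*}^2.$$

Hence $\operatorname{tr}P^*P_k^{-1}$ never increases. It follows that $\operatorname{tr}P_k^{-1}\le n\kappa$, and so $\det P_k^{-1}\le\kappa^n$. This determinant starts at 1, and each correction multiplies it by at least $e^{\gamma^2/5}$. □

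**Remark 1** The experiments in [12] concern triangular families. Consider upper triangular matrices with diagonal entries in $[-1/2,-2\gamma]$ and other entries at most $H\ge1$ in absolute value. Diagonal scaling by powers of $nH/\gamma$ gives (2) with $\kappa=(nH/\gamma)^{2n}$. Theorem 1 thus yields $O(n^2\gamma^{-2}\ln(nH/\gamma))$ corrections for every such family.

## 4 Lower bounds in high dimension

We say that $A^+$ and $A^-$ *conflict* if no symmetric $P$ satisfies (1) for both. A sufficient condition is that

$$A^+x=cy,\qquad A^-y=-cx \tag{4}$$

for some nonzero vectors $x,y$ and real $c$, because then $x^TPA^+x+y^TPA^-y=0$. If the next matrix is selected from a conflicting pair by a fresh fair coin, every algorithm incurs a correction with probability at least $1/2$. The task is to arrange many such choices while preserving (2).

It is enough to do this in one dimension $n_0$.

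**Lemma 1** *Suppose that some distribution on finite $(\gamma,\kappa)$-stable sequences in dimension $n_0$ forces every algorithm to make at least $T$ corrections in expectation. Then $M(n,\gamma,\kappa)\ge nT/(2n_0)$ for all $n\ge n_0$.*

PROOF. Choose $\lfloor n/n_0\rfloor$ disjoint coordinate blocks. Present an independent sequence on each block in turn, extending its matrices by $-I$ on all other coordinates. A block diagonal $P^*$ satisfies (2). If $P$ satisfies (1) for an extended matrix, then the corresponding principal block of $P$ satisfies (1) for the original matrix. Each block therefore contributes at least $T$. □

Our examples are complex matrices indexed by the vertex set $V$ of a graph. We regard them as real matrices of order $2|V|$. This identification preserves operator norms and matrix inequalities, and turns the conjugate transpose $A^H$ into the transpose. The algorithm is free to propose any real symmetric matrix.

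Orient the edges arbitrarily. For an edge $e=(u,v)$, put $Z_e:=\mathbf e_u\mathbf e_v^T+\mathbf e_v\mathbf e_u^T$, and let $d_e(w)$ be the distance from a vertex $w$ to $\{u,v\}$.

Suppose that the girth, the length of the shortest cycle, exceeds $2q$. Every vertex with $d_e(w)<q$ is then strictly nearer to one endpoint of $e$. Set $\chi_e(w):=1$ if that endpoint is $u$ and $\chi_e(w):=-1$ if it is $v$. Set $\chi_e(w):=0$ if $d_e(w)\ge q$. The only edge joining vertices of opposite signs is $e$, since any other would close a cycle of length at most $2q$.

**Theorem 2** *There are absolute constants $c_0,\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$, $\kappa\ge2$, $q$ is an integer with $1\le q\le\log_2(1/\gamma)$, and $n\ge\gamma^{-4q}$, then*

$$M(n,\gamma,\kappa)\ge c_0\,n\gamma^{-2+1/q}.$$

*In particular, $M(n,\gamma,\kappa)\ge c_0n/(4\gamma^2)$ if $n\ge\gamma^{-4\log_2(1/\gamma)}$.*

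PROOF. Put $\delta:=7\gamma$, $\rho:=\delta^{-1/(2q)}$, and $m:=\lfloor c_1(\rho\delta)^{-2}\rfloor$, where $c_1\le1$ is a small absolute constant chosen below. For small $\gamma_0$, we have $m\ge2$, and $m$ is of order $\gamma^{-2+1/q}$.

On $|V|=2m^{2q}$ vertices, take an edge-maximal graph with degrees at most $m$ and girth greater than $2q$. Any two vertices of degree less than $m$ are within distance $2q-1$, since otherwise they could be joined. There are therefore at most $m^{2q}$ such vertices, and the graph has $N\ge m|V|/4$ edges. For small $\gamma_0$ we also have $2|V|\le\gamma^{-4q}$ and $\ln|V|\le m$.

For each edge $e=(u,v)$, define the *level* of a vertex by $l(w):=\min\{q,d_e(w)\}$, and set

$$D:=\operatorname{diag}(\delta\rho^{2l(w)}),\qquad \Omega:=\operatorname{diag}(\chi_e(w)),\qquad B_e^\pm:=-D+\mathrm i\Omega\pm\delta Z_e.$$

Note that $\delta I\le D\le I$. The matrices $B_e^\pm$ satisfy (4) with $c=1$, $x=\mathbf e_u+\mathbf e_v$, and $y=\mathrm i(\mathbf e_u-\mathbf e_v)$.

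Choose independent fair signs $\sigma_e$, and present the matrices $A_e:=B_e^{\sigma_e}/3$. Let $X$ be the Hermitian matrix supported on the edges, with $X_{uv}:=-\mathrm i\sigma_e\delta$ for $e=(u,v)$. We claim that the sequence is $(\gamma,2)$-stable whenever

$$\|X\|\le1/(7\rho). \tag{5}$$

Fix $e$, write $B=B_e^{\sigma_e}$, and let $\Pi$ project onto the coordinates of level $q$. The function $\chi_e$ changes only across $e$ and across edges between levels $q-1$ and $q$. Thus

$$\mathrm i(X\Omega-\Omega X)=-2\sigma_e\delta Z_e+R+R^H,\qquad R:=\mathrm i\Pi X\Omega.$$

The first term cancels the coupling in $B+B^H$, and we obtain

$$(I+X)B+B^H(I+X)=-2D-(XD+DX)+(R+R^H)+\sigma_e\delta(XZ_e+Z_eX). \tag{6}$$

Multiply the last three terms on both sides by $D^{-1/2}$.

- The term $XD+DX$ becomes $2X_++(\rho+\rho^{-1})X_-$, where $X_\pm:=(X\pm UXU)/2$ and $U:=\operatorname{diag}((-1)^{l(w)})$. Its norm is at most $4\rho\|X\|$.
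- The term $R+R^H$ connects only levels $q-1$ and $q$, so it is multiplied by $\rho$. The resulting norm is $\rho\|R\|\le\rho\|X\|$.
- The last term has resulting norm at most $2\|X\|$, since $D\ge\delta I$.

Under (5), these bounds sum to at most 1. Hence (6) is at most $-D\le-\delta I$.

The matrix $P^*:=\frac76(I+X)$ lies between $I$ and $\frac43I$, and

$$P^*A_e+A_e^HP^*\le-\tfrac{7\delta}{18}I\le-2\gamma P^*.$$

Since $\|B\|\le\sqrt2+\delta\le2$, we also have $\|A_e\|_{P^*}\le\frac23\sqrt{4/3}<1$. This proves the claim.

It remains to estimate the probability of (5). Suppose a square matrix of order $|V|$ has independent standard Gaussian entries in prescribed positions, at most $m$ per row and column, and zeros elsewhere. By [1, Theorem 3.1], its expected norm is $O(\sqrt m+\sqrt{\ln|V|})$. Jensen's inequality gives the same bound for random signs.

Now $X=-\mathrm i\delta(Y-Y^T)$ for such a sign matrix $Y$. Thus $\mathbf E\|X\|=O(\delta\sqrt m)=O(\sqrt{c_1}/\rho)$. For small $c_1$, Markov's inequality shows that (5) holds with probability at least $3/4$.

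Extend any algorithm arbitrarily to sequences violating (2). With independent signs, its expected number of corrections is at least $N/2$. The sequences violating (5) contribute at most $N/4$ to this expectation. Conditioning on (5) therefore gives a distribution on stable sequences that forces at least $N/4$ corrections. Lemma 1 yields $M(n,\gamma,\kappa)\ge nm/64$.

For the last assertion, take $q=\lfloor\log_2(1/\gamma)\rfloor$, so that $\gamma^{1/q}\ge1/4$. □

**Remark 2** The pairs $B_e^\pm$ do not depend on the order of presentation. The bound therefore persists if the algorithm chooses each index from what it has seen so far, provided it eventually tests every member. This limits the possible gain from the choice of schedule, a question raised in [12].

To obtain the factor $\ln\kappa$, we replace the sum $I+X$ by a product of coordinate changes.

**Theorem 3** *There are absolute constants $c_2,\gamma_0>0$ such that, for every $\gamma\le\gamma_0$ and $\kappa\ge2$, there is an $n_0(\gamma,\kappa)$ with*

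$$c_2\,n\gamma^{-2}\ln\kappa\le M(n,\gamma,\kappa)\le5n\gamma^{-2}\ln\kappa\qquad\text{for all }n\ge n_0(\gamma,\kappa).$$

PROOF. In view of Theorems 1 and 2, we only need the lower bound for $\kappa\ge2^{12}$. Put

$$\beta:=2\gamma,\qquad s:=\frac{2\beta}{1-\beta^2},\qquad m:=\left\lfloor\frac{\ln\kappa}{32\beta^2}\right\rfloor,\qquad \Lambda:=8e^{8\beta^2m}.$$

Then $\Lambda^2\le64\sqrt\kappa\le\kappa$. For small $\gamma_0$, we have $4\gamma\le s\le1/4$ and $m\ge3$.

Finite $m$-regular graphs of arbitrarily large girth exist [6]. By passing to the bipartite double cover, we may assume that the edges split into $m$ perfect matchings, which we call colors. An integer $q$ will be fixed first, and the girth, greater than $2q$, afterwards.

*The sequence.* List the edges $e_1,\dots,e_N$ in order of color. For signs $\sigma_t$, define

$$g_t:=I+\sigma_t\beta Z_{e_t},\qquad G_t:=g_t\cdots g_1,\qquad \Omega_t:=\operatorname{diag}\big(\chi_{e_t}(w)(1-d_{e_t}(w)/q)\big),$$

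$$B_t:=\mathrm iG_t^{-1}\Omega_tG_t,\qquad A_t:=\tfrac12(B_t-sI).$$

Given the earlier signs, conjugation by $G_{t-1}$ turns $2A_t$ into $\mathrm ig_t^{-1}\Omega_tg_t-sI$. The latter preserves the plane of the two endpoints of $e_t$, on which it equals

$$c\begin{pmatrix}\mathrm i&0\\0&-\mathrm i\end{pmatrix}+\sigma_ts\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}-sI,\qquad c:=\frac{1+\beta^2}{1-\beta^2}.$$

Condition (4) holds with $x=(1,-\mathrm i)^T$ and $y=(\mathrm i,-1)^T$. Thus the two possible matrices $A_t$ conflict. Independent fair signs force $N/2=m|V|/4$ corrections in expectation. Lemma 1 gives $M(n,\gamma,\kappa)\ge nm/16$, once we verify (2) for every choice of signs.

*A first Lyapunov matrix.* Write

$$G:=G_N=(I+\beta W_m)\cdots(I+\beta W_1),\qquad \hat P:=G^TG,$$

where $W_j$ is the signed adjacency matrix of color $j$. We have $GB_tG^{-1}=\mathrm iH_t\Omega_tH_t^{-1}$ with $H_t:=g_N\cdots g_{t+1}$.

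The matrix $H_t$ is a product of at most $m$ factors $I+\beta W$, each belonging to a matching that omits $e_t$. Across every edge other than $e_t$, the diagonal of $\Omega_t$ changes by at most $1/q$. Hence $\|W\Omega_t-\Omega_tW\|\le1/q$. Each factor and its inverse have norm at most 2, so

$$\|GB_tG^{-1}-\mathrm i\Omega_t\|\le m4^m/q.$$

The matrix $\mathrm i\Omega_t$ is skew-Hermitian of norm 1, and $\|G\|\le2^m$. We can therefore fix $q$, depending only on $\gamma$ and $\kappa$, so that for all $t$

$$\|\hat PB_t+B_t^H\hat P\|\le\frac{s}{2\Lambda},\qquad B_t^H\hat PB_t\le2\hat P. \tag{7}$$

The condition number of $\hat P$ may be too large. We show that its extreme eigenvalues can be removed.

*An estimate on the tree.* Consider $G$ on the universal covering tree, with the lifted signs and colors. The following is a version of Haagerup's argument [8]. The entry $G_{zw}$ is $\pm\beta^k$ if the path from $w$ to $z$ has length $k$ and increasing colors. It is zero if the colors do not increase.

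Fix a root. Write $G=\sum_{a,b}\beta^{a+b}T_{ab}$, where $T_{ab}$ collects the paths making $a$ steps towards the root followed by $b$ steps away from it. A path towards the root is determined by its start and length. A path with increasing colors is determined by either endpoint and its set of colors.

Thus $T_{ab}$ has at most $\binom mb$ nonzero entries per column and $\binom ma$ per row, all equal to $\pm1$. Its norm is at most the geometric mean of these two counts. By the Cauchy–Schwarz inequality,

$$\|G\|\le\Big(\sum_a\beta^a\tbinom ma^{1/2}\Big)^2\le2(1+2\beta^2)^m.$$

The same argument applies to $(1-\beta^2)^mG^{-1}=(I-\beta W_1)\cdots(I-\beta W_m)$. On the tree we therefore have $\|G^{\pm1}\|\le2e^{4\beta^2m}$ and $\|\hat P^{\pm1}\|\le\Lambda/2$.

*Removing the extreme eigenvalues.* Return to the finite graph. Let $\Xi$ be the spectral projection of $\hat P$ for the interval $[1/\Lambda,\Lambda]$, and put

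$$\bar P:=\hat P\,\Xi+I-\Xi.$$

Let $\Pi_t$ project onto the coordinates within distance $q+m$ of $e_t$. Entries of $G_t^{\pm1}$ vanish between vertices more than $m$ apart. Hence $B_t=\Pi_tB_t\Pi_t$. Also, $\|B_t\|\le4^m$.

Fix an integer $j$. If the girth is large enough in terms of $q,m,j$, then for $x=\Pi_tx$ the vectors $\hat P^{\pm j}x$ can be computed on the covering tree. Their norms are thus at most $(\Lambda/2)^j|x|$. The spectral theorem gives

$$\|(I-\Xi)\Pi_t\|\le\varepsilon:=\sqrt2\,2^{-j}.$$

Consequently,

$$\bar PB_t=\hat PB_t+O(\varepsilon),\qquad B_t^H\bar PB_t=\Xi B_t^H\hat PB_t\Xi+O(\varepsilon),$$

where the errors are in spectral norm and their constants depend only on $m$.

Now use (7), together with $\Xi\hat P\Xi\le\bar P$ and $\bar P\ge I/\Lambda$. For $j$ large enough in terms of $\gamma$ and $\kappa$, we obtain

$$\bar PB_t+B_t^H\bar P\le s\bar P,\qquad \|B_t\|_{\bar P}\le3/2.$$

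Hence $\bar PA_t+A_t^H\bar P\le-2\gamma\bar P$ and $\|A_t\|_{\bar P}\le1$. The matrix $P^*:=\Lambda\bar P$ satisfies (2). □

## 5 Doubly logarithmic convergence in fixed dimension

We now show that the factor $\ln\kappa$ in Theorem 3 is a high-dimensional effect. Let $n\ge2$, $d:=n^2$, and $\theta:=1/(2d)$. The algorithm will approximate from within the unknown set

$$\mathcal U:=\{B\in\mathbb R^{n\times n}:\|B\|_{P^*}\le1\}.$$

This set contains $I$ and the given family, and is closed under multiplication. Its members satisfy $|\operatorname{tr}B|\le n$.

Let $\mathcal E\subset\mathcal U$ be a full-dimensional ellipsoid centered at zero. The symmetric bilinear form $\operatorname{tr}BC$ is indefinite but nondegenerate. Diagonalizing it relative to $\mathcal E$, we obtain a basis $E_1,\dots,E_d$ with

$$\mathcal E=\Big\{\sum_jc_jE_j:|c|\le1\Big\},\qquad \operatorname{tr}E_iE_j=0\quad(i\ne j).$$

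Order the basis so that the numbers $s_j:=|\operatorname{tr}E_j^2|$ are nonincreasing. They lie in $(0,n]$. Define

$$\ell_j:=\ln\frac{3n}{s_j},\qquad \Psi(\mathcal E):=\sum_j\ln\ell_j\ge0,\qquad \mathcal B:=\Big\{\sum_jc_jE_j:|c_j|\le\theta^{-1}e^{\theta\ell_j}\text{ for all }j\Big\}.$$

The box $\mathcal B$ extends far beyond $\mathcal E$ in the directions where the trace form is small.

To *absorb* a matrix $B=\sum_jc_jE_j$ means to replace $\mathcal E$, in these coordinates, by the image of the unit ball under

$$(1+\theta^2)^{-1/2}L,\qquad L:=(I+\theta^2cc^T)^{1/2}.$$

The basis and the box are then recomputed.

**Lemma 2** *Absorbing a matrix $B\in\mathcal U\setminus\mathcal B$ preserves the inclusion $\mathcal E\subset\mathcal U$ and decreases $\Psi$ by at least $\theta/2$.*

PROOF. The image of the unit ball under $L$ consists of the vectors $z+\theta tc$ with $|z|^2+t^2\le1$. The corresponding matrices have $P^*$-norm at most $|z|+\theta|t|\le(1+\theta^2)^{1/2}$. This proves the inclusion.

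Let $S:=\operatorname{diag}(\operatorname{tr}E_j^2)$, and let $\tilde s_1\ge\dots\ge\tilde s_d$ be the singular values of $LSL$. Since $L\ge I$, they dominate the singular values of $SL$, which in turn dominate the $s_j$.

Choose $k$ with $\theta|c_k|>e^{\theta\ell_k}$. The product of the $k$ largest eigenvalues of $SL^2S$ is at least its leading principal minor of order $k$. Therefore

$$\prod_{j\le k}\tilde s_j^2\ge\Big(1+\theta^2\sum_{j\le k}c_j^2\Big)\prod_{j\le k}s_j^2\ge e^{2\theta\ell_k}\prod_{j\le k}s_j^2. \tag{8}$$

Put $\tilde\ell_j:=\ln(3n/\tilde s_j)\le\ell_j$. The numbers belonging to the new ellipsoid are $\ell_j'=\tilde\ell_j+\ln(1+\theta^2)$. Since $\ell_j'\ge\ln3$ and $\theta\le1/8$, we have $\tilde\ell_j\ge1$. Using (8) and $\ell_j\le\ell_k$ for $j\le k$, we get

$$\sum_j(\ln\ell_j-\ln\tilde\ell_j)\ge\sum_{j\le k}\frac{\ell_j-\tilde\ell_j}{\ell_k}\ge\theta.$$

Finally, $\sum_j(\ln\ell_j'-\ln\tilde\ell_j)\le d\theta^2=\theta/2$. □

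Call $\mathcal E$ *saturated* if $\mathcal B$ contains every product of fewer than $d$ basis matrices. Repetitions are allowed, and the empty product $I$ is included. All these products belong to $\mathcal U$. So if $\mathcal E$ is not saturated, Lemma 2 can be applied without receiving a new matrix. If it is saturated, the whole box is bounded in one quadratic norm.

**Lemma 3** *From a saturated ellipsoid one can construct $\hat P>0$ such that $\|B\|_{\hat P}\le C:=17n^7$ for every $B\in\mathcal B$.*

PROOF. Put $F_j:=e^{\theta\ell_j}E_j$. Consider indices $j_1,\dots,j_k$, where $1\le k\le d$, and let $j$ be the largest of them. By a cyclic shift,

$$\operatorname{tr}E_{j_1}\cdots E_{j_k}=\operatorname{tr}E_jW,$$

where $W$ is a product of $k-1$ basis matrices. Since $W\in\mathcal B$ and the basis diagonalizes the trace form, this trace is at most $s_j\theta^{-1}e^{\theta\ell_j}$ in absolute value. Thus

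$$|\operatorname{tr}F_{j_1}\cdots F_{j_k}|\le3n\theta^{-1}e^{((k+1)\theta-1)\ell_j}\le6n^3.$$

Consider the operator $\Phi(Y):=\sum_jF_j^TYF_j$ on the $d$-dimensional space $\mathbb R^{n\times n}$. With $R:=36n^8$, we have

$$0\le\operatorname{tr}\Phi^k=\sum_{j_1,\dots,j_k}(\operatorname{tr}F_{j_1}\cdots F_{j_k})^2\le36n^6d^k\le R^k,\qquad 1\le k\le d.$$

Write its characteristic polynomial as $\lambda^d+a_1\lambda^{d-1}+\dots+a_d$. Newton's identities give $|a_k|\le R^k$ by induction. All roots therefore have modulus less than $2R$.

It follows that $\hat P:=\sum_{k\ge0}(2R)^{-k}\Phi^k(I)$ converges, is positive definite, and satisfies $\Phi(\hat P)\le2R\hat P$. For $B\in\mathcal B$,

$$|Bx|_{\hat P}\le\theta^{-1}\sum_j|F_jx|_{\hat P}\le\theta^{-1}\sqrt{2Rd}\,|x|_{\hat P}\le17n^7|x|_{\hat P}.\qquad\square$$

The matrix $\hat P$ need not be close to $P^*$. However, the members of the family that are bounded in its norm share a Lyapunov matrix whose distance from $\hat P$ is bounded independently of $\kappa$.

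**Lemma 4** *Use coordinates in which $\hat P=I$, and put $J:=4\sqrt n\,C/\gamma$. There is a matrix $\tilde P$ with $I\le\tilde P\le J^{2n}I$ such that $\tilde PA+A^T\tilde P\le-\gamma I$ for every member of the family with $\|A\|\le C$.*

PROOF. After an orthogonal change of coordinates, $P^*=\operatorname{diag}(a_j^2)$ with $a_1\ge\dots\ge a_n>0$. Define

$$b_n:=1,\qquad b_j/b_{j+1}:=\min\{a_j/a_{j+1},J\},\qquad t_j:=a_j/b_j.$$

The $t_j$ are nonincreasing. For any matrix $Y$, write $Y'_{ij}:=Y_{ij}a_i/a_j$ and $Y''_{ij}:=Y_{ij}b_i/b_j$. By (2), $A'+A'^T\le-2\gamma I$.

Split $A=U+L$, where $L$ contains the entries with $t_i<t_j$. For such an entry, $i>j$ and one of the ratios between these indices has been capped. Hence $a_i/a_j\le b_i/b_j\le1/J$, and

$$\|L'\|,\ \|L''\|\le\|A\|_F/J\le\gamma/4.$$

In particular, $U'+U'^T\le-\frac32\gamma I$.

The matrix $U''$ is the entrywise product of $U'$ with $\big(e^{-|\ln t_i-\ln t_j|}\big)_{ij}$. The latter is nonnegative definite, because $e^{-|t|}$ is a positive definite function, and it has unit diagonal. The Schur product theorem gives $U''+U''^T\le-\frac32\gamma I$. Therefore $A''+A''^T\le-\gamma I$, and we can take $\tilde P:=\operatorname{diag}(b_j^2)$. □

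We can now describe the algorithm. Initially, $\mathcal E$ is the Frobenius ball of radius $\kappa^{-1/2}$, which lies in $\mathcal U$ by (2). Each *stage* proceeds as follows.

1. Absorb products lying outside $\mathcal B$ until $\mathcal E$ is saturated. Construct $\hat P$ by Lemma 3.
2. In coordinates where $\hat P=I$, let $\mathcal K$ be the ball of symmetric matrices with $\|P\|_F\le2\sqrt nJ^{2n}$. Throughout the stage, propose the center of gravity of the current $\mathcal K$.
3. At a correction with $\|A\|_{\hat P}\le C$, choose $x\ne0$ with $x^TP_kAx\ge0$. Intersect $\mathcal K$ with $\{P:x^TPAx\le0\}$.
4. At a correction with $\|A\|_{\hat P}>C$, absorb $A$ and start a new stage.

**Theorem 4** *Let $n\ge2$. On every $(\gamma,\kappa)$-stable sequence, this algorithm makes*

$$O\big(n^7\ln(n/\gamma)\,\ln\ln(3n\kappa)\big)$$

*corrections, with an absolute implied constant. Conversely, if $\gamma\le1/4$, then*

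$$M(n,\gamma,\kappa)\ge\frac{n-1}{2}\big\lfloor\log_2(1+\log_{16}\kappa)\big\rfloor.$$

*For fixed $n\ge2$ and $\gamma\le1/4$, therefore, $M(n,\gamma,\kappa)=\Theta(\ln\ln\kappa)$ as $\kappa\to\infty$.*

PROOF. Initially every $s_j$ equals $1/\kappa$, so $\Psi=d\ln\ln(3n\kappa)$. Every absorbed matrix lies in $\mathcal U\setminus\mathcal B$; in step 4 this follows from Lemma 3. By Lemma 2, there are at most $4n^4\ln\ln(3n\kappa)$ absorptions in total. In particular, step 1 terminates, and there are $O(n^4\ln\ln(3n\kappa))$ stages.

Within a stage, consider the Frobenius ball of radius $\gamma/(4C)$ around the matrix $\tilde P$ of Lemma 4. All its points satisfy (1) for every matrix used in step 3, so it stays inside $\mathcal K$.

By Grünbaum's theorem [7], a half-space whose interior excludes the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. Comparing volumes, we find that step 3 is executed

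$$O\big(n^2\ln(8\sqrt nJ^{2n}C/\gamma)\big)=O\big(n^3\ln(n/\gamma)\big)$$

times per stage. This proves the upper bound.

For the lower bound, put $p:=\lfloor\log_2(1+\log_{16}\kappa)\rfloor$. Choose $a_2,\dots,a_n$ independently and uniformly from $\{0,\dots,2^p-1\}$, and let

$$P^*:=\operatorname{diag}(1,16^{a_2},\dots,16^{a_n}).$$

Reveal each $a_j$ by $p$ successive bisections. At a given bisection, let $b$ be the largest value in the lower half of the remaining range. Put $t:=2\cdot4^b$ and

$$A^+:=-\tfrac12I+t\,\mathbf e_1\mathbf e_j^T,\qquad A^-:=-\tfrac12I+t^{-1}\mathbf e_j\mathbf e_1^T.$$

These matrices conflict, because their sum annihilates $t\mathbf e_1+\mathbf e_j$. Present $A^+$ if $a_j>b$, and $A^-$ otherwise.

After conjugation by $(P^*)^{1/2}$, the single off-diagonal entry of the presented matrix is at most $1/2$. Hence (2) holds with $\gamma=1/4$. Each of the $(n-1)p$ choices is made by a fresh fair coin, which proves the bound. □

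## 6 Concluding remarks

For small decay rates and sufficiently large dimension, the factor $n/\gamma^2$ in the bound of Liberzon and Tempo cannot be improved by any sequential method. In that regime the factor $\kappa^2$ can be reduced to $\ln\kappa$, and no further. In fixed dimension the optimal dependence is $\ln\ln\kappa$. Theorem 3 also shows that no bound of the form $c(\gamma)\,n\ln\ln\kappa$ holds uniformly in $n$.

The transition between the two regimes remains open. The threshold $n_0$ supplied by the proof of Theorem 3 is very large, and we do not know whether the quasi-polynomial threshold in Theorem 2 is necessary. In Theorem 4, the upper and lower bounds do not match in $n$ or $\gamma$. Finally, all our bounds count corrections. The update (3) is inexpensive, but we make no claim about the arithmetic cost of the algorithm in Section 5.
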